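# A Short Proof of a Corrected Guarantee for Matrix Completion in Union and Sums of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gao, Wang, Chow, Berger and Seversky stated a recovery guarantee for matrices whose columns lie in a few subspaces or in their pairwise sums. We show that the printed statement is false and give a short proof of a corrected one, with the same sampling rate, number of columns, mixing condition and probability bounds. The correction makes explicit four premises of the original proof: incoherent local row spaces, incoherent residuals, no spurious low-dimensional candidates, and an overlap threshold below the seed threshold. It also moves the random thinning of that proof ahead of the neighbor selection. The argument uses only standard concentration inequalities and cites no matrix completion theorem.**

***Index Terms*—Missing data recovery, sum of subspaces, outlier columns, golfing scheme**

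## I. Introduction

A sensor that responds to two overlapping disturbances in a power grid records a signal in the sum of two low-dimensional subspaces. This led Gao et al. [1] to extend the high-rank completion method of [2] from a union of subspaces to a union and sums of subspaces. Their method gathers the neighbors of random seed columns, learns a subspace from each neighborhood by convex programming, and completes each column by least squares.

The proof in [1] imports its hardest step, completion with outlier columns, from Chen et al. [3]. It also imports a distance estimate from [2] and a detection theorem from [4]. Another analysis of the convex program [5] requires a constant sampling rate and randomly placed outliers. The recent sharp bound [6] concerns completion without outliers.

This note makes three contributions.

1. We replace the theorem of [3] by one sampling inequality and one convexity estimate, both proved here. A single weighted norm controls the construction, and no separate isometry estimate on the tangent space is needed.
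2. We replace the detection theorem by the observation that sampling is injective on a subspace of dimension at most $2r+1$.
3. We show that Theorem 1 of [1] cannot be proved as printed, and we prove it under the premises that its proof uses.

Several ingredients are borrowed. The auxiliary problem with known column space comes from [7], [3]. The golfing scheme is due to Gross [8]; see also Recht [9]. Weighted entrywise norms appear in [10], and a different way of making golfing exact appears in [11]. Our absorption step is the familiar one from the open mapping theorem. All comments on [1] refer to the conference version; we have not consulted its later journal version.

Section II states the result and Section III reduces it to four lemmas. Section IV gives the counterexamples and Section V concludes. The Appendix proves the lemmas in full.

## II. Problem Formulation and Main Results

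### A. Problem formulation and assumptions

Let $S_1,\dots,S_k\subset\mathbb R^n$, $k\ge2$, be linearly independent nonzero subspaces of dimension at most $r$. Put $S_{i,j}=S_i+S_j$ for $i\ne j$. Each column of the $n\times N$ matrix $X$ has norm at most one and lies in some $S_{i,j}$. Entries are observed independently with probability $p_0$, and $\Omega$ is the observed set.

Let $p_i$ be the fraction of columns in $S_i$. Let $q_i$ be the fraction that are *mixed for $i$*, meaning in $S_{i,j}\setminus(S_i\cup S_j)$ for some $j$. The minima $p_*$ and $q_*$ of these fractions are positive.

Fix $0<\epsilon_0<1$. A column in $S_i$ is *regular* if its distance from $S_j$ and $S_{j,j'}$ is at least $\epsilon_0$ for all $j,j'\ne i$. The coherence of a nonzero vector is $n\|x\|_\infty^2/\|x\|_2^2$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{1,2}$ for the operator norm, the nuclear norm and the sum of the column norms.

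The two assumptions of [1] are as follows, with $\kappa=\mu_0r\ge r$.

**A1.** The orthogonal projections onto $S_i$ and $S_{i,j}$ have diagonal entries at most $\kappa/n$ and $2\kappa/n$, respectively. Nonzero columns and differences of columns have coherence at most $\mu_1$.

**A2.** There are $0<v_0\le1$ and $0<v_1<v_2\le1$ with the following properties. The regular columns in $S_i$ form a fraction at least $v_0p_i$ of all columns. For each such column $x$:

- the columns in $S_i$ within $\epsilon_0/\sqrt3$ of $x$ form a fraction at least $\pi_i:=v_0(\epsilon_0/\sqrt3)^rp_i$;
- the columns mixed for $i$ and within $\epsilon_0$ of $x$ form a fraction between $v_1\epsilon_0^{2r}q_i$ and $v_2\epsilon_0^{2r}q_i$.

### B. Missing data recovery and its theoretical guarantee

Fix $p\le p_0$ and $\beta_0\ge1$. We use the parameters of [1], with constants $c=1$, $\eta_1=10^5$ and $\eta_2=10^{-5}$:

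$$\delta_0=n^{-5},\qquad \Lambda=\log(4\beta_0n),\qquad \zeta_0=\eta_1\kappa^2\Lambda^3/v_0,$$

$$s_0=\Big\lceil\frac{\log(k/\delta_0)}{(1-e^{-\zeta_0/4})v_0p_*}\Big\rceil,\qquad \delta=\frac{\delta_0}{2s_0},$$

$$l_0=\Big\lceil\max\Big(\frac{2}{\min_i\pi_i},\frac{8\log(1/\delta)}{n\min_i\pi_i},\frac{12\log(1/\delta)}{nv_1\epsilon_0^{2r}q_*}\Big)\Big\rceil,\qquad t_0=\Big\lceil8\mu_1^2\log\frac{l_0n}{\delta}\Big\rceil .$$

**Thinning.** Write $\Omega=\Omega'\cup\Omega''$, where $\Omega'$ and $\Omega''$ are independent Bernoulli samples of rates $p'$ and $p/4$, and $(1-p')(1-p/4)=1-p_0$. The split is generated by labeling each observed entry according to its conditional law. It replaces the thinning that [1, Appendix D] performs after selection, a step that fails in Example 4.

**Subroutine 1 (uses $\Omega'$).** Choose $s_0$ seed columns uniformly, and drop those with fewer than $\zeta_0$ observations. Call another column *eligible* for a seed $x$ if their common observed set $\omega$ has at least $t_0$ elements. Draw $l_0n$ eligible columns uniformly without replacement, dropping the seed if there are too few. The neighbor matrix $M$ consists of the drawn columns $x'$ with $n\|(x'-x)_\omega\|_2^2/|\omega|<\epsilon_0^2/2$.

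**Subroutine 2 (uses $\Omega$).** For each neighbor matrix, solve

$$\min_{L,C}\ \|L\|_*+\lambda\|C\|_{1,2}\quad\text{subject to }(L+C)_\Omega=M_\Omega. \tag{1}$$

The column space of the optimal $L$, if nonzero, is a *candidate*. For a regular seed with $t$ neighbors we take $\lambda=128\kappa\sqrt{\Lambda/(pt)}$.

**Subroutine 3 (uses $\Omega$).** Scan the candidates by increasing dimension, keeping each one that is not in the span of those already kept. Return the first $k$. Complete each column by least squares in the pairwise sum that best fits its observed entries.

The proof in [1] uses three further premises. For a regular seed in $S_i$, call its neighbors in $S_i$ *pure*.

**A3.** For each column $x\notin S_{i,j}$, the residual $x-\mathcal P_{S_{i,j}}x$ has coherence at most $\mu_1$. This is used in [1, eq. (57)].

**A4.** The $m$ pure neighbors of each regular seed span its subspace, $m\le\beta_0n$, and the projection onto their row space has diagonal entries at most $\kappa/m$. This is needed to apply [1, Lemma 7]. The bound on $m$ is automatic for $\beta_0=l_0$.

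**A5.** Every candidate from an irregular seed is one of the $S_i$ or has dimension greater than $r$. This is asserted without proof in [1, Section III-B].

A4 and A5 are events, and we do not derive them from conditions on $X$. If the weights may be "properly chosen" for each seed, as in [1, Lemma 5], then A5 can always be enforced. Indeed, $\lambda<t^{-1/2}$ forces $L=0$, because $\|L\|_{1,2}\le\sqrt t\,\|L\|_*$. That choice, however, requires knowing which seeds are irregular.

We also assume $\zeta_0\ge4t_0$, where [1, Lemma 4] assumes $\zeta_0>t_0$. Without some such condition, $t_0$ could exceed $n$.

**Theorem 1.** *Assume A1–A3, $n\ge32$, $\zeta_0\ge4t_0$, and*

$$p\ge2\eta_1\kappa^2\Lambda^3/(nv_0), \tag{2}$$

$$N\ge2l_0n\,(2s_0l_0n/\delta_0)^{-8\mu_1^2\log p}, \tag{3}$$

$$q_i\le\frac{\eta_2v_0}{12v_2(\sqrt3\epsilon_0)^r}\,\frac{p^2}{\big(1+\frac{2\kappa}{p\sqrt n}\big)^2\kappa^3\Lambda^6}\,p_i\quad\text{for all }i. \tag{4}$$

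*(a) Outside an event of probability at most $(3+s_0)\delta_0$, A4 implies that the candidates from regular seeds are exactly $S_1,\dots,S_k$, and A4 and A5 together imply that Subroutine 3 returns these subspaces.*

*(b) For each fixed column, the probability that the subspaces are recovered but the column is not is at most $k(k-1)\delta_0/2$.*

*(c) If $\beta_0=l_0$, the two exceptional probabilities sum to at most $(4k(k-1)+2)\delta_0$.*

Conditions (2)–(4) are conditions (6)–(8) of [1].

## III. Skeleton-Proof of Theorem 1

The lemmas use the parameters and numerical conditions of Theorem 1. Put $\alpha=\sqrt{p/\kappa}/(300\Lambda)$. Since $\Lambda\ge4$, condition (2) gives

$$\sqrt{\kappa/n}\le\alpha/2. \tag{5}$$

### A. Selection of local neighbor matrix

**Lemma 1.** *Assume A1 and A2. With probability at least $1-\frac72\delta_0$, each $S_i$ contains a regular seed, no regular seed is dropped, and each regular seed has $m$ pure and $b$ other neighbors, where*

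$$m\ge n/2,\qquad b/m\le\eta_2p^2/(\kappa^3\Lambda^6). \tag{6}$$

### B. Local subspace estimation

The next lemma is the only probabilistic fact needed about program (1).

**Lemma 2.** *Let $n/2\le m\le\beta_0n$, $t\le2m$ and $\lambda=128\kappa\sqrt{\Lambda/(pt)}$. Let $P$ and $P'$ be orthogonal projections on $\mathbb R^n$ and $\mathbb R^m$ with diagonal entries at most $\kappa/n$ and $\kappa/m$. Fix an $n\times m$ matrix $Z=ZP'$ with $\|Z\|_F^2\le2\kappa$ and rows of norm at most $\alpha$. For a Bernoulli sample $\Gamma$ of rate $p/4$, set*

$$\Phi(H)=\lambda\|H_\Gamma\|_{1,2}+\|(I-P)H(I-P')\|_* .$$

*With probability at least $1-e^{-7\Lambda}$, $\Phi$ vanishes only at zero, and $|\langle Z,H\rangle|\le\Phi(H)/2$ for all $H$.*

All the influence of the outliers can be placed in one such matrix $Z$. This gives the following.

**Lemma 3.** *Let $M=[L_0,M_2]$ have $t=m+b$ columns, where $L_0$ has $m\le\beta_0n$ columns and (6) holds. Suppose that $L_0$ has rank at most $r$, and that the projections $P,P'$ onto its column space $S$ and its row space are as in Lemma 2. Let the observed set be the union of a fixed set and a Bernoulli sample $\Gamma$ of rate $p/4$ on $L_0$. For $\lambda$ as in Lemma 2, with probability at least $1-e^{-7\Lambda}$, every optimal $L$ in (1) has column space $S$.*

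### C. Matched subspace assignment

**Lemma 4.** *Assume A1 and A3. Fix a column $x$, with observed set $\omega$, and a pair $i\ne j$. With probability at least $1-\delta_0$, restriction to $\omega$ is injective on $S_{i,j}+\operatorname{span}(x)$.*

*Proof of Theorem 1.* Condition on $\Omega'$ and on the random choices of Subroutine 1. These determine the neighbor matrices, the event of Lemma 1, and A4. Suppose both events hold.

For each regular seed, condition further on $\Omega''$ outside its pure neighbors. On the pure neighbors $\Omega''$ is still a Bernoulli sample, so Lemma 3 applies. Hence, outside an event of probability at most

$$\tfrac72\delta_0+s_0e^{-7\Lambda}\le\Big(\frac72+\frac{s_0}{4\beta_0n}\Big)\delta_0\le(3+s_0)\delta_0, \tag{7}$$

A4 implies that every regular seed returns its own subspace and that every $S_i$ occurs. Under A5, these are the only candidates of dimension at most $r$, so they are scanned first. By linear independence, each is kept exactly once. This proves (a).

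For (b), apply Lemma 4 to all $\binom k2$ pairs. Some pairwise sum contains $x$, so the best fit $\hat x$, lying in some $S_{i,j}$, agrees with $x$ on $\omega$. Injectivity applied to $\hat x-x$ gives $\hat x=x$.

For (c), we have $k\le n$ and $l_0\ge2/(v_0p_*)$, so $s_0\le1+6l_0\log n\le l_0n$. The middle term of (7) is then below $4\delta_0$, and $4+\binom k2\le4k(k-1)+2$. ∎

## IV. Counterexamples

Examples 1–3 satisfy all the printed hypotheses of [1, Theorem 1], for any fixed $c,\eta_1,\eta_2$ and any $1\le\beta_0\le l_0$. They defeat every estimator that sees only $X_\Omega$ and the numerical parameters.

Let $n$ be a large power of $4$, and let $h_1,h_2,h_3$ be orthonormal vectors with entries $\pm n^{-1/2}$. Take $p_0=p=1/2$, $\epsilon_0=1/10$ and $\sigma=n^{-1/2}$.

Given cyclically indexed *anchors* $u_i$, put $u_i'=u_i+\epsilon_0u_{i+1}/2$. For each $i$, let a fraction $\sigma$ of the columns equal $u_i'$, and a fraction $\sigma\epsilon_0^{-2r}$ equal $-u_i'$. Divide the remaining columns equally among the anchors, and take $N$ large enough for (3).

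In each example, the columns have entries $O(n^{-1/2})$, and distinct columns are bounded away from zero and from each other. Every $S_i$ and $S_{i,j}$ has a well-conditioned basis of such vectors. Thus A1 holds with bounded $\mu_0$ and $\mu_1$.

The regular columns are the anchors lying in some $S_i$. The only other columns within $\epsilon_0$ of $u_i$ are the copies of $u_i'$. So A2 holds with $v_0=1/2$ and $v_2=4v_1=2\sigma/(\epsilon_0^{2r}q_*)\le1$.

It follows that $v_2q_i=O(n^{-1/2})$, $l_0=O(1)$ and $s_0,t_0=O(\log n)$. Conditions (2), (4) and $\zeta_0\ge4t_0$ therefore hold for large $n$, and the failure probabilities claimed in [1] tend to zero.

**Example 1 (A4 fails).** Let $k=r=2$, with anchors $h_1/2$ and $h_2/2$. Append one column $x$, equal either to $\epsilon_0h_3/2$ or to that vector with its first entry negated. Put $S_1=\operatorname{span}(h_1,x)$ and $S_2=\operatorname{span}(h_2)$.

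With probability $1/2$ this entry is missing, and the two matrices look identical. For one of them, $S_1$ is misidentified with probability at least $1/4$.

**Example 2 (A3 fails).** Let $k=4$ and $r=1$. The $S_i$ are spanned by the anchors $h_1/2,\ h_2/2,\ h_3/2,\ g/2$, where $g=h_1+h_2-h_3+e_1/\sqrt n$. Append either $(h_1+h_2)/2\in S_{1,2}$ or $(h_3+g)/2\in S_{3,4}$.

These two columns differ only in the first entry. Even when the subspaces are known, one of them is completed incorrectly with probability at least $1/4$.

**Example 3 (A5 cannot be dropped).** Let $k=2$ and $r=1$, with three anchors $h_1/2,\ h_2/2,\ (h_1+h_2)/2$. Any two of the three anchor lines can serve as $S_1,S_2$ for the same $X$. For one of these choices the estimator fails with probability at least $2/3$.

Here A3 is vacuous. With $\beta_0=l_0$, A4 holds on the event of Lemma 1, since the pure neighbors are copies of the seed.

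**Example 4 (thinning after selection).** Let $ny_1^2=\epsilon_0^2$ and $ny_a^2=(1-1/n)\epsilon_0^2/2$ for $a>1$. This vector has coherence at most $2$, and $n\|y_\omega\|_2^2/|\omega|<\epsilon_0^2/2$ exactly when $1\notin\omega$.

Suppose selection uses all of $\Omega$, and the seed $x$ has its first entry observed. Then every accepted copy of $x+y$ has its first entry missing. Discarding observations afterward cannot produce the uniform sampling claimed in [1, Appendix D].

## V. Conclusion

The guarantee of [1] is false as printed. Under A3–A5 and $\zeta_0\ge4t_0$, with thinning performed before selection, it holds at the stated rates and needs no imported completion theorem. A natural condition on $X$ alone that implies A4 and A5 remains to be found.

## Appendix

We use two standard tools.

**Chernoff–Hoeffding [12].** Let $T$ be a sum of $s$ variables in $[0,1]$ that are independent or are sampled without replacement. For $0<\gamma\le1$:

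- $\mathbb P(T\le(1-\gamma)\mu)\le e^{-\gamma^2\mu/2}$ if $\mu\le\mathbb ET$;
- $\mathbb P(T\ge2\mu)\le e^{-\mu/3}$ if $\mu\ge\mathbb ET$;
- $\mathbb P(|T-\mathbb ET|\ge\gamma s)\le2e^{-2\gamma^2s}$.

**Bernstein [13, Theorem 1.6].** Let $W_l$ be independent centered $d_1\times d_2$ matrices with $\|W_l\|\le R$, and with $\|\sum\mathbb EW_lW_l^T\|$ and $\|\sum\mathbb EW_l^TW_l\|$ at most $V$. If $\max(V/z^2,R/z)\le1/(3\nu)$, then $\mathbb P(\|\sum W_l\|\ge z)\le(d_1+d_2)e^{-\nu}$.

### A. Proof of Lemma 1

Some $S_i$ has no regular seed with probability at most $ke^{-s_0v_0p_*}\le\delta_0$. Fix a regular seed $x\in S_i$. We list five possible failures, each of probability at most $\delta$ once the first two are excluded in turn. Summing over the seeds then gives $\delta_0+5s_0\delta=\frac72\delta_0$.

The definition of $p'$ gives $p'\ge3p/4$ and $(1-p')^2\le1-p$.

*(i) Too few observations.* By (2), the seed has on average at least $\frac32\zeta_0$ observations. It has fewer than $\zeta_0$ with probability at most $e^{-\zeta_0/12}\le e^{-t_0/3}\le\delta$.

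*(ii) Too few eligible columns.* Choose $t_0$ disjoint blocks of four observed rows of $x$. Independently, each other column is observed in every block with probability at least $(p(2-p))^{t_0}\ge p^{t_0-1}$. The last inequality holds because $\log p+t_0\log(2-p)$ is concave and is nonnegative at $p=1/n$ and $p=1$.

By (3), $Np^{t_0-1}\ge2l_0n$, so the expected number of eligible columns is at least $\frac32l_0n$. Fewer than $l_0n$ are eligible with probability at most $e^{-l_0n/12}\le\delta$.

*(iii) A distorted distance.* Condition on the number of observations of the seed, on all overlap sizes, and on the draw. By symmetry under row permutations, each overlap $\omega$ is a uniform subset of its size.

For $y=x'-x\ne0$, the numbers $ny_a^2/\|y\|_2^2$ lie in $[0,\mu_1]$ and have average one. Their average over $\omega$ leaves $(\frac12,\frac32)$ with probability at most $2e^{-t_0/(2\mu_1^2)}\le\delta/(l_0n)$. Except with probability $\delta$, therefore, all drawn columns within $\epsilon_0/\sqrt3$ of $x$ are accepted, and all accepted columns are at distance less than $\epsilon_0$. By regularity, every accepted column is then pure or mixed for $i$.

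*(iv) Too few close pure columns.* By symmetry under column permutations, the draw is a uniform subset of the other $N-1$ columns. On average it contains at least $l_0n\pi_i-1\ge\frac34l_0n\pi_i$ columns in $S_i$ within $\epsilon_0/\sqrt3$ of $x$. It contains at most $\frac14l_0n\pi_i$ of them with probability at most $e^{-l_0n\pi_i/6}\le\delta$.

*(v) Too many mixed columns.* On average the draw contains at most $\mu=\frac32l_0nv_2\epsilon_0^{2r}q_i$ mixed columns within $\epsilon_0$ of $x$. It contains at least $2\mu$ with probability at most $e^{-\mu/3}\le\delta$.

If none of these occurs, then $m\ge l_0n\pi_i/4\ge n/2$ and $b/m\le12v_2(\sqrt3\epsilon_0)^rq_i/(v_0p_i)$. Now (4) gives (6). ∎

### B. Proof of Lemma 2

Put $K=\lceil3\Lambda\rceil$, $\rho=p/(16\Lambda)$ and $\tau=\alpha^2\kappa/\rho=1/(5625\Lambda)$. Since $K\rho\le p/4$, we may assume that $\Gamma$ contains $K$ independent Bernoulli samples of rate $\rho$. By (5), both $\kappa/n$ and $\kappa/m$ are at most $\alpha^2\le\tau\rho$.

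Define weights and a norm by

$$w_a=\max\big(\|Z^Te_a\|_2,\sqrt{\kappa/n}\big),\qquad |A|_w=\max_{a,j}\frac{|A_{aj}|}{w_a\sqrt{\kappa/m}}.$$

Then $w_a\le\alpha$ and $\sum_a w_a^2\le3\kappa$. Also $|Z|_w\le1$, because $Z=ZP'$. Let $\mathcal T$ be the orthogonal projection

$$\mathcal TD=D-(I-P)D(I-P')=DP'+PD(I-P').$$

*One step.* Fix $A$ with $|A|_w\le1$. Let $\xi_{aj}$ be the indicators of one sample, and put $Y_{aj}=\xi_{aj}A_{aj}/\rho$ and $D=A-Y$. We claim that, except with probability $5nme^{-12\Lambda}$,

$$\|D\|\le\tfrac18,\qquad\max_j\|Ye_j\|_2\le\tfrac\lambda8,\qquad|\mathcal TD|_w\le\tfrac12. \tag{8}$$

For the first bound, apply Bernstein to the summands $D_{aj}e_ae_j^T$, with $\nu=12\Lambda$. We may take $R=\tau$ and $V=2\tau$, since $|A_{aj}|\le\alpha\sqrt{\kappa/m}$ and $\max(n,m)\le2m$.

For the second, the sum $\sum_a\xi_{aj}w_a^2$ has mean at most $3\kappa\rho$ and terms at most $\alpha^2$. It exceeds $6\kappa\rho$ with probability at most $e^{-\kappa\rho/\alpha^2}\le e^{-12\Lambda}$. Otherwise $\|Ye_j\|_2^2\le6\kappa^2/(m\rho)\le\lambda^2/64$.

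For the third, fix $(a,j)$ and note that $(\mathcal TD)_{aj}=\langle D,\mathcal T(e_ae_j^T)\rangle$. After division by $w_a\sqrt{\kappa/m}$, this is a linear combination of the variables $1-\xi_{a'j'}/\rho$. Its coefficients are bounded in modulus by those of the matrix

$$B=\frac{\operatorname{diag}(w)\,\mathcal T(e_ae_j^T)}{w_a}=e_a(P'e_j)^T+g\,((I-P')e_j)^T,\qquad g_{a'}=\frac{w_{a'}P_{a'a}}{w_a}.$$

The two terms are orthogonal, and $|g_{a'}|\le w_{a'}\sqrt{\kappa/n}$. Hence

$$\|B\|_F^2\le\frac\kappa m+\frac{3\kappa^2}n\le4\tau\rho,\qquad\max_{a',j'}|B_{a'j'}|\le\frac\kappa m+\alpha\sqrt{\frac\kappa n}\le2\tau\rho.$$

Scalar Bernstein applies with $V=4\tau$, $R=2\tau$ and $\nu=12\Lambda$. A union bound proves (8).

Since $A=Y+(I-P)D(I-P')+\mathcal TD$, the bounds (8) give

$$|\langle A,H\rangle|\le\Phi(H)/8+|\langle\mathcal TD,H\rangle|\quad\text{for all }H.$$

*Iteration.* Repeat the step with $2\mathcal TD$ in place of $A$, using a fresh sample each time. After $K$ steps we obtain a matrix $A'$ with $|A'|_w\le2^{-K}$ and

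$$|\langle A,H\rangle|\le\Phi(H)/4+|\langle A',H\rangle|\quad\text{for all }H. \tag{9}$$

Do this for every $A$ in the family $\mathcal A$ consisting of $Z$ and the $nm$ matrices $w_a\sqrt{\kappa/m}\,e_ae_j^T$. Since $nm\le e^{2\Lambda}/16$, the total failure probability is at most $(nm+1)K\cdot5nme^{-12\Lambda}\le e^{-7\Lambda}$.

*Absorption.* Let $h=\max_{A\in\mathcal A}|\langle A,H\rangle|$. Expanding $A'$ in the scaled matrix units gives $|\langle A',H\rangle|\le nm2^{-K}h\le h/2$. So (9) yields $h\le\Phi(H)/4+h/2$, that is, $h\le\Phi(H)/2$. This proves both assertions, because $\mathcal A$ contains $Z$ and a basis. ∎

### C. Proof of Lemma 3

Put $\theta=\lambda\sqrt b$. By (6), $t\le2m$ and $\theta^2\le128^2\eta_2p/(\kappa\Lambda^5)\le\alpha/4$. In particular $\theta\le1/8$.

Eliminating $C$ from (1) leaves the objective

$$F([L_1,L_2])=\|[L_1,L_2]\|_*+\lambda\|(L_0-L_1)_\Omega\|_{1,2}+f(L_2),$$

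where $f(L_2)=\lambda\|(M_2-L_2)_\Omega\|_{1,2}$. The function $f$ is convex and $\theta$-Lipschitz in the Frobenius norm, and it does not depend on $\Gamma$.

*The matrix $Z$.* Let $\hat L=[L_0,\hat L_2]$ minimize $\|\hat L\|_*+f(\hat L_2)$ among matrices with $P\hat L_2=\hat L_2$. If $\hat L=U\Sigma V^T$ is its compact SVD, put $E=UV^T=[E_1,E_2]$. Then $EE^T=P$, and $E_1$ has the same row space as $L_0$.

In coordinates on $S$, the matrix $\hat L$ has full row rank, so the nuclear norm is differentiable there with gradient $E$. Optimality therefore provides $Q$ with

$$-Q\in\partial f(\hat L_2),\qquad PQ=E_2,\qquad\|Q\|_F\le\theta.$$

It follows that $E_1E_1^T=P-E_2E_2^T\succeq(1-\theta^2)P$. Thus $G=E_1^\dagger E_2$ satisfies $E_1G=E_2$, $P'G=G$ and $\|G\|\le2\theta$. Define

$$Z=E_1-(I-P)QG^T.$$

The rows of $E_1$ have norm at most $\sqrt{\kappa/n}\le\alpha/2$, and $\|E_1\|_F^2\le r$. The second term has Frobenius norm at most $2\theta^2\le\alpha/2$. So $Z$ satisfies the hypotheses of Lemma 2 and does not depend on $\Gamma$. Assume the conclusion of that lemma.

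*Comparison with $\hat L$.* Take any $H=[H_1,H_2]$ and put

$$D=(I-P)H(I-E^TE),\qquad\Psi=\|D\|_*+\lambda\|(H_1)_\Omega\|_{1,2}.$$

The sum of $E$ and the polar factor of $D$ has operator norm at most one. Pairing it with $\hat L+H$ gives $\|\hat L+H\|_*\ge\|\hat L\|_*+\langle E,H\rangle+\|D\|_*$. Adding the subgradient inequality for $f$, we get

$$F(\hat L+H)-F(\hat L)\ge\Psi+\langle E_1,H_1\rangle-\langle Q,(I-P)H_2\rangle. \tag{10}$$

The matrix $E$ annihilates both $J=\begin{bmatrix}-G\\I\end{bmatrix}$ and $J'=\begin{bmatrix}I-P'\\0\end{bmatrix}$. Therefore

$$DJ=(I-P)(H_2-H_1G),\qquad DJ'=(I-P)H_1(I-P'). \tag{11}$$

The second identity gives $\Phi(H_1)\le\Psi$. The first turns the right side of (10) into $\Psi+\langle Z,H_1\rangle-\langle Q,DJ\rangle$. Since $\|J\|\le2$, Lemma 2 yields

$$F(\hat L+H)-F(\hat L)\ge\Psi-\Psi/2-2\theta\Psi\ge\Psi/4.$$

If $\hat L+H$ is optimal, then $\Psi=0$. Hence $\Phi(H_1)=0$, so $H_1=0$, and (11) gives $(I-P)H_2=0$. The optimal matrix thus has $L_0$ as its first block and all its columns in $S$. ∎

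### D. Proof of Lemma 4

Let $\Pi$ be the orthogonal projection onto $S_{i,j}+\operatorname{span}(x)$. This space is the orthogonal sum of $S_{i,j}$ and the span of the residual of $x$. By A1 and A3, the diagonal entries of $\Pi$ are at most $d=(2\kappa+\mu_1)/n$. Moreover,

$$np_0\ge2\zeta_0\ge\eta_1\kappa^2\Lambda^3+4t_0\ge32(2\kappa+\mu_1)\log n.$$

A nonzero vector of this space that vanishes on $\omega$ is fixed by

$$\sum_a\big(1-\mathbf 1_{a\in\omega}/p_0\big)\,\Pi e_ae_a^T\Pi,$$

so this matrix would have norm at least one. Apply Bernstein with $R=V=d/p_0\le1/(32\log n)$ and $\nu=10\log n$. The probability of that event is at most $2n^{-9}\le\delta_0$. ∎
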